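\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\BL}{d_{\mathrm{BL}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{An Equivalence Principle for Non-Convex Learning\\ with Features Whose Quadratic Forms Concentrate}
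\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning from $n$ i.i.d.\ feature vectors of dimension $O(n)$ with a bounded second-moment matrix. The only structural hypothesis is a law of large numbers for quadratic forms. It holds exactly when the kernel matrices of the features, and of their bounded linear images, have the same limiting spectra as for Gaussian features. We show that this spectral property forces a much stronger one: there are $e^{o(n)}$ vectors such that \emph{every} unit direction nearly orthogonal to them has a nearly Gaussian marginal.

This yields an equivalence principle for empirical risk minimization over a ball, with any Lipschitz loss, convex or not, and any labels of bounded second moment. The optimal value is asymptotically that of a model in which the predictor has a non-Gaussian part, chosen before the data are seen, and a Gaussian part, fitted to the data. For norm penalties we obtain an explicit variational formula, which extends to kernels of infinite rank. For Bayesian generalized linear models with a diffuse prior and a continuous channel with finitely many outputs, the mutual information per sample is asymptotically the Gaussian one, with no correction. The hypothesis holds for spherical harmonics at every polynomial scaling, for random networks of any fixed depth with non-decreasing widths and diverging input dimension, and for log-concave features.
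\end{abstract}

\tableofcontents

\section{Introduction}

Let $(y_1,\phi_1),\ldots,(y_n,\phi_n)$ be independent copies of a label $y$ and a feature vector $\phi\in\R^N$. Consider the empirical risk minimization problem
\begin{equation}\label{eq:erm}
\mathsf{OPT}\coloneqq\min_{\norm u\le R}\Big\{\frac1n\sum_{i=1}^n f(y_i,u\T\phi_i)+\lambda\norm u^2\Big\},
\end{equation}
where the loss $f$ is Lipschitz but need not be convex. For this introduction, suppose that $N\asymp n$, that $\EE\phi\phi\T=I$, and that $\EE y^2$ is bounded. We characterize $\mathsf{OPT}$ as $n\to\infty$ under one further condition:
\begin{equation}\label{eq:qfc_intro}
\sup_{\norm M_\op\le1}\frac1n\,\EE\,\big|\phi\T M\phi-\tr M\big|\longrightarrow0 .
\end{equation}

Our starting point is the equivalence principle of Lu and Yau \cite{LY}. For $n\asymp d^\ell$ uniform points on the sphere in $\R^d$, they proved that the limiting spectrum of an inner-product kernel matrix can be computed as if the spherical harmonics of the data were independent Gaussians. Such spectra are studied with learning problems in mind, and one would like to make the same substitution in \eqref{eq:erm}. There are two obstacles. First, beyond the square loss, the standard method needs a central limit theorem for $u\T\phi$ at the vectors $u$ that the optimization may select. This has been either assumed or proved one model at a time \cite{HL,MS}. Second, the substitution can give the wrong answer even when the spectrum is right. This happens already for quadratic features \cite{Wen}.

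We show that equivalence for the spectrum implies an equivalence principle for learning, and we identify the correction that this principle needs. Condition \eqref{eq:qfc_intro} is the classical criterion for the Marchenko--Pastur law \cite{BZ,Yas}. Theorem~\ref{thm:main} states that it also gives
\begin{equation}\label{eq:intro_formula}
\mathsf{OPT}=\inf_{\norm p\le R}\ \EE\min_{\norm w^2\le R^2-\norm p^2}\Big\{\frac1n\sum_{i=1}^nf(y_i,\,p\T\phi_i+w\T g_i)+\lambda\norm p^2+\lambda\norm w^2\Big\}+o(1)
\end{equation}
in $L^1$, where $g_1,\ldots,g_n$ are standard Gaussian vectors independent of the data. The infimum over $p$ stands outside the expectation. Thus the true features matter only through the norm of one deterministic vector $p$ and the law of the pair $(y,p\T\phi)$. All the fitting to the sample is done by Gaussian features. We do not assume polynomial structure, moments beyond the second, or a model for the labels.

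Formula \eqref{eq:intro_formula} rests on a structure theorem for non-Gaussian directions (Theorem~\ref{thm:structure}). It is classical that most projections of $\phi$ are close to Gaussian. This is of little use against an optimizer, which can search exponentially rare directions. We prove that under \eqref{eq:qfc_intro} every non-Gaussian unit direction is correlated with one of $e^{o(n)}$ fixed vectors. This property is in turn equivalent to \eqref{eq:qfc_intro} (Theorem~\ref{thm:tfae}).

Section~\ref{sec:results} states these results for general covariances. It also treats arbitrary constraints within a ball (Theorem~\ref{thm:general}) and Bayesian inference (Theorem~\ref{thm:bayes}), and gives examples. Section~\ref{sec:related} discusses earlier work. The proofs occupy Section~\ref{sec:proof} and two appendices. Section~\ref{sec:kernel} extends the variational formula to kernels of arbitrary rank, and Section~\ref{sec:summary} lists some open problems.

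\subsection{Notation}

\emph{Asymptotics}: Limits are taken as $n\to\infty$. The integers $k,q,m$ and the numbers $R,C_0\ge1$ are fixed, and $C$ denotes a constant depending only on them. All other objects may depend on $n$ unless stated otherwise.

\emph{Vectors and matrices}: We write $\norm\cdot$ for the Euclidean and Frobenius norms and $\norm\cdot_\op$ for the operator norm. For a finite set $\cA\subset\R^N$ and a matrix $W$ with columns $w_1,\ldots,w_r\in\R^N$, let
\[
|W|_\cA\coloneqq\max_{a\in\cA}\,\max_{j\le r}\,|a\T w_j| .
\]

\emph{Distributions}: $\BL(X,X')$ is the supremum of $|\EE F(X)-\EE F(X')|$ over $1$-Lipschitz functions $F$ bounded by $1$. The empirical spectral distribution of a symmetric matrix $A$ is $\varrho_A$.

\section{An Asymptotic Equivalence Principle}\label{sec:results}

Throughout the paper, $(y,\phi)$ is a random element of $\R^k\times\R^N$ with
\begin{equation}\label{eq:standing}
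\Sigma\coloneqq\EE\,\phi\phi\T\preceq I,\qquad\tr\Sigma\le C_0n,\qquad\EE\norm y^2\le C_0 .
\end{equation}
Except in Section~\ref{sec:kernel}, we also assume $N=O(n)$. The vector $\phi$ need not be centered. Section~\ref{sec:examples} explains how to normalize features whose second-moment matrix is unbounded. The pairs $(y_i,\phi_i)_{i\le n}$ are i.i.d.\ copies of $(y,\phi)$. The vectors $g,g_1,\ldots,g_n$ are i.i.d.\ $\mathcal N(0,\Sigma)$ and independent of everything else. We write $\Phi=[\phi_1,\ldots,\phi_n]$ and $G=[g_1,\ldots,g_n]$, and set
\[
\delta_n\coloneqq\sup\Big\{\frac1n\,\EE\,\big|\phi\T M\phi-\tr\Sigma M\big|\ :\ M=M\T,\ \norm M_\op\le1\Big\}.
\]

\begin{assumption}\label{as:qf}
$\delta_n\to0$.
\end{assumption}

The Gaussian vector $g$ satisfies this assumption, since $\mathrm{Var}(g\T Mg)\le2\tr\Sigma^2\le2C_0n$.

\subsection{The Structure of Non-Gaussian Directions}

The first result is non-asymptotic. The weight $b$ in it will be used to obtain independence from the labels.

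\begin{theorem}\label{thm:structure}
Let $\delta=\max\{\delta_n,1/n\}$, and suppose that $\delta\le e^{-2C_0}$. Let $b$ be any complex random variable with $|b|\le1$, defined on the same space as $\phi$. For every $r\ge1$ there is a subset $\cA$ of the unit ball of $\R^N$ with
\[
|\cA|\le8\exp\Big(\frac{2C_0r^2\,n}{\log(1/\delta)}\Big)
\]
such that, for all $w\in\R^N$ with $\norm w\le r$,
\begin{equation}\label{eq:structure}
\Big|\EE\big[b\,e^{\ii w\T\phi}\big]-\EE[b]\,e^{-w\T\Sigma w/2}\Big|\le4r\,|w|_\cA+Cr^2\delta^{1/5}.
\end{equation}
\end{theorem}

The hypothesis cannot be weakened, and it is the same as equivalence for the spectrum.

\begin{theorem}\label{thm:tfae}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] Assumption~\ref{as:qf} holds.
\item[(b)] For every sequence of matrices $0\preceq M\preceq I$, the bounded Lipschitz distance between $\EE\varrho_{\Phi\T M\Phi/n}$ and $\EE\varrho_{G\T MG/n}$ tends to zero.
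\item[(c)] There are subsets $\cA$ of the unit ball with $\log|\cA|=o(n)$ such that $\BL(w\T\phi,w\T g)\to0$ for every sequence of vectors with $\norm w=O(1)$ and $|w|_\cA\to0$.
\end{enumerate}
\end{theorem}

The equivalence of (a) and (b) is essentially known \cite{BZ,Yas}. The new implication is that they give (c).

\subsection{The Variational Formula}

We allow predictors with $q$ outputs, and we track $m$ losses at once. Let $f:\R^k\times\R^q\to\R^m$ be $1$-Lipschitz. For $p,w\in\R^{N\times q}$, define
\begin{align*}
L(p,w)&\coloneqq\frac1n\sum_{i=1}^nf(y_i,\,p\T\phi_i+w\T g_i),\\
s(p,w)&\coloneqq\big(\EE L(p,w),\ p\T p+w\T w,\ p\T\Sigma p+w\T\Sigma w\big).
\end{align*}
Given a real-valued $1$-Lipschitz function $\Psi$, let
\[
\cR(p,w)\coloneqq\Psi\big(L(p,w),s(p,w)\big).
\]
The quantity $\cR(u,0)$ involves no Gaussian vectors. It is an arbitrary Lipschitz function of the training losses, the test losses and the norms of the predictor $u\T\phi$. Up to a constant factor, the objective in \eqref{eq:erm} is a special case.

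An isolated eigenvector of $\Sigma$ has no reason to be a Gaussian direction. We therefore remove such eigenvectors from the Gaussian part of the model.

\begin{assumption}\label{as:bulk}
$H$ is a subspace of codimension $o(n)$ spanned by eigenvectors of $\Sigma$. For every $\eta>0$ there is $c>0$ such that, for large $n$, each eigenvalue of $\Sigma|_H$ lies within $\eta$ of at least $cn$ eigenvalues of $\Sigma|_H$, counted with multiplicity.
\end{assumption}

If $\Sigma=I$ and $N\asymp n$, take $H=\R^N$. More generally, suppose that $1/n$ times the eigenvalue counting measure of $\Sigma$ converges weakly. Then one obtains $H$ by discarding the eigenvalues at distance more than $\eta_n$ from the support of the limit, with $\eta_n\to0$ slowly. In particular, $H$ always exists along subsequences.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:qf} and~\ref{as:bulk},
\begin{equation}\label{eq:main}
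\EE\,\Big|\inf_{\norm u\le R}\cR(u,0)-\cV\Big|\longrightarrow0,\qquad\text{where}\qquad
\cV\coloneqq\inf_{\norm p\le R}\ \EE\inf_{\substack{w\in H^q\\ \norm p^2+\norm w^2\le R^2}}\cR(p,w).
\end{equation}
\end{theorem}

\begin{remark}
Take $\Psi$ to be the distance to a given point. The theorem then says which combinations of training loss, test loss and norm are asymptotically attainable.
\end{remark}

\begin{remark}
The variable $p$ cannot be dropped, even without labels. Let $\phi$ have independent uniform $\pm1$ entries, and take $f(y,t)=\big||t|-1\big|$, $\lambda=0$ and $R=1$ in \eqref{eq:erm}. A coordinate vector has zero risk. With Gaussian features, the expected minimum is at least $\min_{0\le a\le1}\EE\big||aZ|-1\big|-C\sqrt{N/n}$ by the contraction inequality, where $Z\sim\mathcal N(0,1)$. This is positive when $N/n$ is small.
\end{remark}

\begin{remark}\label{rem:convex}
Suppose that the loss in \eqref{eq:erm} is convex in its second argument and that $\lambda\ge0$. Then the expectation in the definition of $\cV$ is convex in $p$. By averaging, $p$ can be taken invariant under any compact group of orthogonal maps of $\phi$ that preserves the law of $(y,\phi)$. For example, let $\phi(x)$ list the spherical harmonics of degree at most $\ell$, and let $y$ depend on $x$ through finitely many coordinates. Then $p\T\phi$ can be taken to be a polynomial of degree at most $\ell$ in those coordinates. This is a conditional Gaussian model of the kind introduced in \cite{Wen}.
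\end{remark}

\subsection{A Heuristic Explanation of the Equivalence Principle}

The departure of $\phi$ from a Gaussian vector is measured by the defect in Stein's identity,
\[
\rho(w)=\EE\big[e^{\ii w\T\phi}(\phi-\ii\Sigma w)\big]\in\C^N .
\]
If $w$ is orthogonal to the range of $\rho$, then $w\T\phi$ is Gaussian. It is therefore enough to show that this range is small.

Up to a term of rank one, the Jacobian of $\rho$ is an average of $\phi\phi\T-\Sigma$ with bounded weights. Assumption~\ref{as:qf} makes its squared Frobenius norm $o(n)$ at every point. Now add to $w$ a Gaussian noise $Z$ of variance $\tau/n$ per coordinate, with $\tau$ large. The bound on the Jacobian shows that $\rho(w+Z)$ is almost deterministic, and its mean turns out to be close to a known multiple of $\rho(w)$. So $\rho(w)$ can be recovered from $w+Z$. But $w+Z$ carries only $O(n/\tau)$ bits of information about $w$. Hence $\rho$ takes essentially $e^{o(n)}$ values on a ball.

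It follows that each $u$ splits as $p+w$, where $p$ belongs to a fixed list of length $e^{o(n)}$ and $w\T\phi$ behaves like independent Gaussian noise. For a fixed $p$ and a bounded loss, the minimum over $w$ concentrates at the exponential scale $n$. The list is too short for the choice of $p$ to exploit these fluctuations. This is why the infimum over $p$ stands outside the expectation in \eqref{eq:main}.

\subsection{General Constraints and Bayesian Inference}

For general constraints and penalties, the Gaussian part has to be kept away from the exceptional vectors.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{as:qf}, there are numbers $\varepsilon_n\to0$, a set $\cP\subset\{p\in\R^{N\times q}:\norm p\le2R\}$ with $\log|\cP|=o(n)$, and subsets $(\cA_p)_{p\in\cP}$ of the unit ball with $\max_p\log|\cA_p|=o(n\varepsilon_n^2)$, all deterministic, with the following property. Put
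\begin{equation}\label{eq:Wp}
\cW_p\coloneqq\{w\in\R^{N\times q}:\norm w\le R,\ |w|_{\cA_p}\le\varepsilon_n\}.
\end{equation}
Let $f$ be any $1$-Lipschitz loss and $S$ any nonempty subset of $\{u\in\R^{N\times q}:\norm u\le R\}$. Let $(\Psi_u)_{u\in S}$ be any $1$-Lipschitz functions on $\R^m$ with $\inf_u\Psi_u(0)>-\infty$. Then, with $\inf\emptyset=+\infty$,
\[
\EE\,\Big|\inf_{u\in S}\Psi_u\big(L(u,0)\big)-\min_{p\in\cP}\ \EE\inf_{w\in\cW_p,\ p+w\in S}\Psi_{p+w}\big(L(p,w)\big)\Big|\longrightarrow0 .
\]
\end{theorem}

No regularity in $u$ is required, so discrete weights and sparsity constraints are included.

Next, consider a generalized linear model. A matrix $w\in\R^{N\times q}$ is drawn from a prior $\pi$, independently of the features. Given $w$ and feature vectors $z_1,\ldots,z_n$, the observations $Y_i$ are independent with laws $P(\cdot\mid w\T z_i)$ on a finite set $\mathcal Y$. The channel $P$ does not depend on $n$. Write $I_\phi$ and $I_g$ for the mutual information between $w$ and $(Y_i)$ given $(z_i)$, in the cases $z_i=\phi_i$ and $z_i=g_i$. Call $\pi$ \emph{diffuse} if $\pi(\norm w\le R)\to1$ and
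\[
\limsup_{n\to\infty}\frac1n\log\sup_{\norm a\le1}\pi\big(\norm{w\T a}>t\big)<0\qquad\text{for every }t>0 .
\]

\begin{theorem}\label{thm:bayes}
Suppose that Assumption~\ref{as:qf} holds and that $\pi$ is diffuse. Suppose also that either $t\mapsto P(\cdot\mid t)$ is continuous, or it is continuous Lebesgue almost everywhere and $\pi(w\T\Sigma w\succeq cI)\to1$ for a fixed $c>0$. Then $(I_\phi-I_g)/n\to0$.
\end{theorem}

A prior is diffuse, for a suitable $R$, if the entries of $\sqrt n\,w$ are i.i.d.\ with a fixed centered sub-Gaussian law. For such priors and these channels, the formulas for $\lim I_g/n$ proved in \cite{Bar} therefore hold for all isotropic features satisfying Assumption~\ref{as:qf}. One example is the noiseless perceptron with binary weights.

\subsection{Examples}\label{sec:examples}

Let $\psi$ be any feature vector with finite second-moment matrix $S_\psi$. Set $\phi=(I+S_\psi)^{-1/2}\psi$ and $u=(I+S_\psi)^{1/2}\vartheta$. Then $\Sigma\preceq I$ and
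\begin{equation}\label{eq:normalize}
u\T\phi=\vartheta\T\psi,\qquad\vartheta\T\vartheta=u\T u-u\T\Sigma u,\qquad\norm u^2=\norm\vartheta^2+\EE\norm{\vartheta\T\psi}^2 .
\end{equation}
So our theorems apply to predictors with bounded weights and bounded mean square, however large the top eigenvalues of $S_\psi$ are.

Suppose that $\psi$, and hence $\phi$, is a $\Lambda$-Lipschitz function of a random point $x$. Suppose also that $x$ satisfies a Poincar\'e inequality $\mathrm{Var}\,F(x)\le C_P\,\EE\norm{\nabla F(x)}^2$. For $\norm M_\op\le1$, the gradient of $x\mapsto\phi\T M\phi$ has norm at most $2\Lambda\norm\phi$. Therefore
\begin{equation}\label{eq:poincare}
\delta_n\le2\sqrt{C_0\,C_P\Lambda^2/n},
\end{equation}
and Assumption~\ref{as:qf} holds whenever $C_P\Lambda^2=o(n)$.

\emph{Spherical harmonics}: Let $x$ be uniform on the unit sphere of $\R^d$, so that $C_P=1/(d-1)$. Let $\phi(x)$ be an orthonormal basis of the harmonics of degree at most $\ell$, and let $n\asymp N$. By rotation invariance, the derivative of $\phi$ has the same norm along all unit tangent vectors. The eigenvalues of the Laplacian then give $\Lambda^2\le N\ell(\ell+d-2)/(d-1)$. So Assumption~\ref{as:qf} holds whenever $\ell=o(d)$. This includes all the scalings $n\asymp d^\ell$ of \cite{LY}.

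\emph{Deep networks}: Let $x\sim\mathcal N(0,I_d)$ and $\psi=\sigma(W_D\cdots\sigma(W_1x))\in\R^N$, with a $1$-Lipschitz activation $\sigma$. Assumption~\ref{as:qf} holds for any deterministic weights with $\prod_j\norm{W_j}_\op^2=o(n)$. Now take $D$ fixed, widths $d=d_0\le\cdots\le d_D=N=O(n)$, and independent $\mathcal N(0,1/d_{j-1})$ entries in $W_j$. As $d\to\infty$, the product is at most $9^DN/d=o(n)$ with probability tending to one. Our theorems then apply conditionally on the weights, with no further relation between the widths.

\emph{Log-concave features}: A log-concave vector with $\Sigma\preceq I$ has Poincar\'e constant $O(\log N)$ \cite{Kla}, so it satisfies Assumption~\ref{as:qf}.

\section{Related Work}\label{sec:related}

\emph{Spectra}: Inner-product kernel matrices were analyzed by Cheng and Singer \cite{CS} for $n\asymp d$, and in \cite{LY,DLMY} for $n\asymp d^\ell$. Bai and Zhou \cite{BZ} derived the Marchenko--Pastur law from concentration of quadratic forms, and Yaskov \cite{Yas} proved converse statements. Under a stronger, quantitative form of this hypothesis, optimal local laws are now available \cite{FMPW,MM}. For the square loss, resolvent methods also give the training and test errors at polynomial scalings \cite{HLM,MiS}.

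\emph{Gaussian equivalence in learning}: The use of Gaussian surrogates for general feature maps was advocated in \cite{Gol,Lou}. Hu and Lu \cite{HL} justified it for convex problems with random features in the proportional regime; see \cite{BPH} for deep networks in that regime. The closest general theorem is that of Montanari and Saeed \cite{MS}. They allow non-convex losses, but assume that the features are sub-Gaussian and that $u\T\phi$ is asymptotically Gaussian uniformly over the parameter set. Our Proposition~\ref{prop:replace} follows their strategy, including the polynomial approximation that reduces the comparison to finitely many replicas. The difference is that Theorem~\ref{thm:structure} supplies the normality, and that Lemma~\ref{lem:cover} accounts for all the parameters at which normality fails.

\emph{Failure of Gaussian equivalence}: Wen, Hu, Lu, Fan and Misiakiewicz \cite{Wen} showed that the Gaussian surrogate fails for random features with $n\asymp d^2$. For convex problems and a structured class of labels, they repaired it by keeping a low-dimensional non-Gaussian part. They also announce an extension to higher polynomial scalings. Related corrections for convex problems appear in \cite{ML} and, partly heuristically, in \cite{YLTL}. The picture of a non-Gaussian signal plus Gaussian noise is thus due to these works. Here it is derived from Assumption~\ref{as:qf} without convexity, and the non-Gaussian part is selected by a variational principle. Our Lipschitz and norm restrictions mean that our theorems do not contain all the statements in these papers.

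\emph{Projections and regularity lemmas}: That typical projections are nearly Gaussian goes back to Sudakov \cite{Sud} and to Diaconis and Freedman \cite{DF}. Hall and Li \cite{HaL} proved that conditional means along typical directions are nearly linear, a statement related to \eqref{eq:decode} below. For polynomials of Gaussian variables, decompositions into structured and nearly Gaussian parts are given in \cite{Kane,DS,Jon}. They use the algebra of polynomials, which is absent in our setting. Gradients of low complexity are the basis of the nonlinear large deviation theory of Chatterjee and Dembo \cite{CD} and Eldan \cite{Eld}. The iteration in Lemma~\ref{lem:cover} is the weak regularity argument of Frieze and Kannan \cite{FK}. Optimizing over a center $p$ and an orthogonal part $w$ is reminiscent of Subag's band decomposition for spin glasses \cite{Sub}.

\section{Proof of the Main Results}\label{sec:proof}

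\subsection{Outline of the Proof}

We first prove Theorem~\ref{thm:structure}. We use it to cover the ball by $e^{o(n)}$ sets $p+\cW_p$, and on each of them we replace the features by Gaussians, one sample at a time. A union bound then gives Theorem~\ref{thm:general}. A symmetry of the Gaussian model removes the sets $\cW_p$ from the answer and gives Theorem~\ref{thm:main}.

Two consequences of Lemma~\ref{lem:empirical} in Appendix~\ref{app:empirical} will be used throughout. First,
\begin{equation}\label{eq:lip}
\norm{L(p,w)-L(p',w')}\le D_n\big(\norm{p-p'}+\norm{w-w'}\big),\qquad\EE D_n^2\le C.
\end{equation}
Second, the loss can be truncated. By translating $\Psi$, we may assume $f(0)=0$. Let $f_B$ be $f$ composed with the projection of $\R^{k+q}$ onto the ball of radius $B$. Then $f_B$ is $1$-Lipschitz, $\norm{f_B}\le B$, and $\norm{f(z)-f_B(z)}\le(\norm z-B)_+$. If $L_B$ is the corresponding empirical loss, then under Assumption~\ref{as:qf},
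\begin{equation}\label{eq:trunc}
\lim_{B\to\infty}\limsup_{n\to\infty}\ \EE\sup_{\norm p,\norm w\le3R}\norm{L(p,w)-L_B(p,w)}=0 ,
\end{equation}
uniformly in $f$. Neither estimate uses $N=O(n)$.

\subsection{Proof of Theorem~\ref{thm:structure}}

Define $\rho:\R^N\to\C^N$ by
\[
\rho(w)\coloneqq\EE\big[b\,e^{\ii w\T\phi}(\phi-\ii\Sigma w)\big].
\]
Since $\Sigma\preceq I$, every square-integrable complex random variable $\beta$ satisfies
\begin{equation}\label{eq:bessel}
\norm{\EE[\beta\phi]}\le(\EE|\beta|^2)^{1/2}.
\end{equation}
In particular, $\norm{\rho(w)}\le2r$ when $\norm w\le r$.

\emph{Step 1: the Jacobian.} Let $\beta$ be a real random variable with $|\beta|\le1$, and put $A=\EE[\beta(\phi\phi\T-\Sigma)]$. The matrix $A$ is symmetric and $\norm A_\op\le2$. Hence
\[
\norm A^2=\EE\big[\beta\,(\phi\T A\phi-\tr\Sigma A)\big]\le2n\delta .
\]
For complex $\beta$, the real and imaginary parts together give $\norm A^2\le4n\delta$. The Jacobian of $\rho$ is
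\[
\nabla\rho(w)=\ii\,\EE\big[b\,e^{\ii w\T\phi}(\phi\phi\T-\Sigma)\big]+\Sigma w\,\EE\big[b\,e^{\ii w\T\phi}\phi\big]\T .
\]
It follows that
\begin{equation}\label{eq:jac}
\norm{\nabla\rho(w)}^2\le8n\delta+2\norm{\Sigma w}^2\qquad\text{for every }w\in\R^N .
\end{equation}

\emph{Step 2: adding noise.} Set $\tau=\log(1/\delta)/(2C_0)\ge1$ and let $Z\sim\mathcal N(0,\frac\tau nI)$. Fix $w$ with $\norm w\le r$. The Gaussian Poincar\'e inequality, \eqref{eq:jac} and $1/n\le\delta$ give
\begin{equation}\label{eq:var}
\EE\norm{\rho(w+Z)-\EE\rho(w+Z)}^2\le\frac\tau n\big(8n\delta+2r^2+2C_0\tau\big)\le Cr^2\tau^2\delta .
\end{equation}
To compute the mean, write $c_\phi=e^{-\tau\norm\phi^2/2n}$ and $c=e^{-\tau\tr\Sigma/2n}$. For fixed $\phi$ we have $\EE_Ze^{\ii Z\T\phi}=c_\phi$ and $\EE_Z[Ze^{\ii Z\T\phi}]=\ii\frac\tau nc_\phi\phi$. Thus
\[
\EE\rho(w+Z)=\EE\Big[b\,e^{\ii w\T\phi}\,c_\phi\Big(\phi-\ii\Sigma w+\frac\tau n\Sigma\phi\Big)\Big].
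\]
Taking $M=I$ in the definition of $\delta_n$ shows that $\EE|c_\phi-c|^2\le\EE|c_\phi-c|\le\tau\delta/2$. By \eqref{eq:bessel},
\[
\norm{\EE\rho(w+Z)-c\rho(w)}\le(1+r)\sqrt{\tau\delta/2}+\tau/n .
\]
Together with \eqref{eq:var}, this gives $\EE\norm{\rho(w+Z)-c\rho(w)}^2\le Cr^2\tau^2\delta$. Moreover, $c\ge e^{-C_0\tau/2}=\delta^{1/4}$ and $\tau\delta^{1/4}\le C\delta^{1/5}$. So for $\epsilon=Cr\delta^{1/5}$, with $C$ large enough, Markov's inequality yields
\begin{equation}\label{eq:decode}
\PP\big(\norm{c^{-1}\rho(w+Z)-\rho(w)}\le\epsilon\big)\ge\frac12\qquad\text{whenever }\norm w\le r .
\end{equation}

\emph{Step 3: counting.} Let $w_1,\ldots,w_J$ have norm at most $r$, and suppose that the points $\rho(w_j)$ are at mutual distance greater than $2\epsilon$. Then the sets
\[
E_j=\{z\in\R^N:\norm{c^{-1}\rho(z)-\rho(w_j)}\le\epsilon\}
\]
are disjoint. The density of $w_j+Z$ with respect to the law of $Z$ has second moment $e^{n\norm{w_j}^2/\tau}$. By \eqref{eq:decode} and the Cauchy--Schwarz inequality,
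\[
\frac14\le\PP(w_j+Z\in E_j)^2\le e^{nr^2/\tau}\,\PP(Z\in E_j).
\]
Summing over $j$ gives $J\le4e^{nr^2/\tau}$. Choose a maximal such family, and let $\cA$ consist of the real and imaginary parts of the vectors $\rho(w_j)/(2r)$. This set has the required size. By maximality, each $\rho(v)$ with $\norm v\le r$ is within $2\epsilon$ of some $\rho(w_j)$. Therefore
\begin{equation}\label{eq:orth}
|w\T\rho(v)|\le4r|w|_\cA+2r\epsilon\qquad\text{for }\norm v,\norm w\le r .
\end{equation}

\emph{Step 4: integration.} Fix $\norm w\le r$ and let $\chi(t)=\EE[b\,e^{\ii tw\T\phi}]$. Then $\chi'(t)=-t\,(w\T\Sigma w)\chi(t)+\ii\,w\T\rho(tw)$, so
\[
\chi(1)-e^{-w\T\Sigma w/2}\chi(0)=\ii\int_0^1e^{-(1-t^2)w\T\Sigma w/2}\,w\T\rho(tw)\,dt .
\]
Now \eqref{eq:structure} follows from \eqref{eq:orth}. \qed

\subsection{Covering the Parameter Space}

For the rest of this section, Assumption~\ref{as:qf} is in force and $H$ is a subspace of codimension $o(n)$. It is the subspace of Assumption~\ref{as:bulk} when we prove Theorem~\ref{thm:main}, and $H=\R^N$ otherwise. Let $\Pi$ be the orthogonal projection onto $H^\perp$.

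\begin{lemma}\label{lem:clt}
There is a sequence $h_n=o(n)$ and, for each $p\in\R^{N\times q}$ with $\norm p\le2R$, a subset $\cA_p$ of the unit ball with $\log(1+2q|\cA_p|)\le h_n$, such that the following holds. Let $p$ be any sequence with $\norm p\le2R$. Let $W$ be any sequence of matrices with a fixed number of columns such that $\norm W=O(1)$ and $|W|_{\cA_p}\to0$. Then $p\T W$, $p\T\Sigma W$ and $\Pi W$ tend to zero in norm, and
\[
\BL\big((y,p\T\phi,W\T\phi),\ (y,p\T\phi,W\T g)\big)\longrightarrow0 .
\]
\end{lemma}

Since the sequences are arbitrary, these limits are uniform over $p$ and over bounded $W$ with $|W|_{\cA_p}\le t_n$, for any given $t_n\to0$.

\begin{proof}
Write $\xi=(y,p\T\phi)$, so that $\EE\norm\xi^2\le C$. Let $\cA_p$ be the union of the following sets:
\begin{itemize}
\item the sets of Theorem~\ref{thm:structure} for $b=e^{\ii\zeta\T\xi}$, as $\zeta$ ranges over $(n^{-1}\mathbb Z\cap[-n,n])^{k+q}$ and $r$ over the integers in $[1,\log^{1/4}(1/\delta)]$;
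\item the columns of $p/(2R)$ and of $\Sigma p/(2R)$;
\item a $\frac12$-net of the unit sphere of $H^\perp$, of size at most $5^{\dim H^\perp}$.
\end{itemize}
There are polynomially many sets of the first kind, each of size at most $8\exp(2C_0n/\sqrt{\log(1/\delta)})$. This gives the bound on $|\cA_p|$. The last two items give the claims about $p\T W$, $p\T\Sigma W$ and $\Pi W$.

Fix vectors $\zeta$ and $t$, and put $w=Wt$. Then $\norm w\le r$ for a fixed integer $r$, and $|w|_{\cA_p}\to0$. Rounding $\zeta$ to the grid changes $e^{\ii\zeta\T\xi}$ by $O(1/n)$ in $L^1$. So \eqref{eq:structure} gives
\[
\EE\,e^{\ii\zeta\T\xi+\ii t\T W\T\phi}-\EE\,e^{\ii\zeta\T\xi+\ii t\T W\T g}\longrightarrow0 .
\]
Both sequences of random vectors are bounded in $L^2$, hence tight. Along any subsequence on which both converge in law, the limits have the same characteristic function. This proves the last claim.
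\end{proof}

We may enlarge $h_n$ so that $h_n\to\infty$. Set $\varepsilon_n=(h_n/n)^{1/3}$, so that $h_n=o(n\varepsilon_n^2)$. Define $\cW_p$ by \eqref{eq:Wp} for every $p$ with $\norm p\le2R$.

\begin{lemma}\label{lem:cover}
There is a deterministic set $\cP\subset\{\norm p\le2R\}$ with $\log|\cP|\le R^2\varepsilon_nn$ such that every $u$ with $\norm u\le R$ lies in $p+\cW_p$ for some $p\in\cP$.
\end{lemma}

\begin{proof}
Given $u$, start from $p=0$. Suppose that $|u-p|_{\cA_p}>\varepsilon_n$. Choose $a\in\pm\cA_p$ and a column index $j$ with $a\T(u_j-p_j)>\varepsilon_n$, and add $\varepsilon_na$ to the $j$th column of $p$. This lowers $\norm{u-p}^2$ by at least $2\varepsilon_n^2-\varepsilon_n^2=\varepsilon_n^2$. Repeat the step as long as possible. We always have $\norm{u-p}\le R$, hence $\norm p\le2R$. The process stops after at most $R^2/\varepsilon_n^2$ steps, with $u-p\in\cW_p$.

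Let $\cP$ be the set of final points, as $u$ varies. At each stage the process either stops or makes one of $2q|\cA_p|$ moves, and these moves are determined by the current point $p$. Hence $\log|\cP|\le h_nR^2/\varepsilon_n^2=R^2\varepsilon_nn$.
\end{proof}

\subsection{Replacing the Features}

\begin{proposition}\label{prop:replace}
Let $\norm p\le2R$ and let $T\subset\cW_p$ be nonempty. Let $(\Psi_w)_{w\in T}$ be $1$-Lipschitz functions on $\R^m$ with $\inf_w\Psi_w(0)>-\infty$. Then, uniformly in $p$, $T$, $(\Psi_w)$ and $f$,
\[
\EE\inf_{w\in T}\Psi_w\big(L(p+w,0)\big)-\EE\inf_{w\in T}\Psi_w\big(L(p,w)\big)\longrightarrow0 .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:trunc}, we may assume $\norm f\le B$ for a fixed $B$. Fix $\eta,\beta>0$. Split $T$ into $J\le(1+4R/\eta)^{Nq}$ nonempty pieces $T_j$ of diameter at most $\eta$. Pick $w_j\in T_j$, and let $\Psi_j=\inf_{w\in T_j}\Psi_w$, which is again $1$-Lipschitz. For $z=(z_1,\ldots,z_n)$ with $z_i\in\{\phi_i,g_i\}$, define
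\[
L_j(z)=\frac1n\sum_{i=1}^nf(y_i,p\T\phi_i+w_j\T z_i),\qquad F(z)=-\frac1{\beta n}\log\sum_{j\le J}e^{-\beta n\Psi_j(L_j(z))}.
\]
By \eqref{eq:lip}, the two expectations in the statement are within $C\eta+\log J/(\beta n)$ of $\EE F(\phi_1,\ldots,\phi_n)$ and $\EE F(g_1,\ldots,g_n)$, respectively.

We change $z_i$ from $\phi_i$ to $g_i$, one index at a time. Let $L_j^{[i]}$ and $F^{[i]}$ be defined as above with the $i$th summand omitted. Let $\langle\cdot\rangle$ be the average over $j$ with weights proportional to $\exp(-\beta n\Psi_j(L_j^{[i]}))$. These objects are independent of $(y_i,\phi_i,g_i)$, and we condition on them. Then
\[
F(z)=F^{[i]}-\frac1{\beta n}\log X,\qquad X=\big\langle e^{-\beta\Delta_j(y_i,\,p\T\phi_i,\,w_j\T z_i)}\big\rangle,
\]
where
\[
\Delta_j(y,t,t')=n\Big[\Psi_j\Big(L_j^{[i]}+\frac1nf(y,t+t')\Big)-\Psi_j\big(L_j^{[i]}\big)\Big].
\]
Each $\Delta_j$ is $\sqrt2$-Lipschitz and bounded by $B$. In particular, $X\in[e^{-\beta B},e^{\beta B}]$. Choose a polynomial, depending only on $\beta$ and $B$, that is within $1$ of the logarithm on this interval.

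For a fixed integer $l$, the power $X^l$ is an average over $(j_1,\ldots,j_l)$ of functions of $(y_i,p\T\phi_i,W\T z_i)$, where $W=[w_{j_1},\ldots,w_{j_l}]$. These functions are bounded and Lipschitz, with constants depending only on $l,\beta,B$. Since $|W|_{\cA_p}\le\varepsilon_n$, Lemma~\ref{lem:clt} shows that the change of $z_i$ alters $\EE X^l$ by $o(1)$. This bound is uniform in $i$ and in the conditioning. So the change alters $\EE\log X$ by at most $2+o(1)$.

Summing over $i$, the difference in the statement is at most
\[
C\eta+\frac{2\log J}{\beta n}+\frac{2+o(1)}\beta
\]
in absolute value. As $N=O(n)$, we have $\log J=O(n)$ for fixed $\eta$. Let $n\to\infty$, then $\beta\to\infty$, then $\eta\to0$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:general}}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take the sets constructed in Lemmas~\ref{lem:clt} and~\ref{lem:cover}. By \eqref{eq:trunc}, we may assume $\norm f\le B$. For each $p\in\cP$ such that $T_p=\cW_p\cap(S-p)$ is nonempty, let
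\[
X_p=\inf_{w\in T_p}\Psi_{p+w}\big(L(p+w,0)\big).
\]
By Lemma~\ref{lem:cover}, the infimum over $S$ equals $\min_pX_p$. Changing one sample changes $X_p$ by at most $2B/n$. By the bounded differences inequality \cite{BLM}, $X_p-\EE X_p$ is sub-Gaussian with variance proxy $B^2/n$. Hence
\[
\EE\max_p|X_p-\EE X_p|\le B\sqrt{2\log(2|\cP|)/n}\longrightarrow0 .
\]
It remains to apply Proposition~\ref{prop:replace} to each $\EE X_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:clt} gives
\begin{equation}\label{eq:stats}
\sup_{\norm p\le2R}\ \sup_{w\in\cW_p}\big(\norm{s(p+w,0)-s(p,w)}+\norm{\Pi w}\big)\longrightarrow0 .
\end{equation}
Here the test loss is covered because $f$ is Lipschitz and all the random vectors involved are bounded in $L^2$. In particular, $\norm{p+w}^2=\norm p^2+\norm w^2+o(1)$ for $w\in\cW_p$. By \eqref{eq:lip}, $\cR$ is Lipschitz on bounded sets, with a constant bounded in $L^2$. Rescaling the parameters shows that replacing $R$ by $R+o(1)$ changes both $\cV$ and $\EE\inf_u\cR(u,0)$ by $o(1)$.

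\emph{Lower bound.} Apply Theorem~\ref{thm:general} to the whole ball, with $\Psi_u=\Psi(\cdot,s(u,0))$. Together with \eqref{eq:stats}, it shows that $\inf_u\cR(u,0)$ is within $o(1)$, in $L^1$, of the deterministic number
\[
\min_{p\in\cP}\ \EE\inf_{w\in\cW_p,\ \norm{p+w}\le R}\cR(p,w).
\]
Each $w$ occurring here can be replaced by $w-\Pi w\in H^q$ at a cost $o(1)$, and it satisfies $\norm p^2+\norm w^2\le R^2+o(1)$. So this number is at least $\cV-o(1)$. It remains to prove that $\EE\inf_u\cR(u,0)\le\cV+o(1)$.

\emph{Upper bound.} Choose $p$ attaining the infimum in $\cV$ up to $o(1)$. Let
\[
U=\{w\in H^q:\norm w^2\le R^2-\norm p^2\},\qquad T=U\cap\cW_p .
\]
The set $T$ contains $0$. By \eqref{eq:stats} and Proposition~\ref{prop:replace},
\[
\EE\inf_{\norm u\le R}\cR(u,0)\le\EE\min_{w\in T}\cR(p+w,0)+o(1)=\EE\min_{w\in T}\cR(p,w)+o(1).
\]
We now show that $T$ can be replaced by $U$ in the last expression. There is nothing to prove if $H=\{0\}$.

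Fix $\eta\in(0,1)$. Choose a maximal family of eigenvalues of $\Sigma|_H$ at mutual distance greater than $2\eta$. It has $J\le1+1/\eta$ members. Move every eigenvalue of $\Sigma|_H$ to the nearest member, and call the resulting operator $\Sigma'$. No eigenvalue moves by more than $2\eta$. By Assumption~\ref{as:bulk}, each of the $J$ eigenspaces of $\Sigma'$ has dimension at least $cn$.

Write the projection of $g_i$ onto $H$ as $(\Sigma|_H)^{1/2}\gamma_i$, with $\gamma_i$ standard Gaussian in $H$, and let $g_i'=(\Sigma')^{1/2}\gamma_i$. Define $\cR'(p,w)$ by using $g_i'$ and $\Sigma'$ in the terms involving $w$. The two square roots differ by at most $\sqrt{2\eta}$ in operator norm. Lemma~\ref{lem:empirical}, applied to the $\gamma_i$, gives
\begin{equation}\label{eq:round}
\EE\sup_{w\in U}|\cR(p,w)-\cR'(p,w)|\le C'\sqrt\eta,
\end{equation}
where $C'$ depends also on $\sup_nN/n$, but not on $\eta$.

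Let $w^*$ be a measurable minimizer of $\cR'(p,\cdot)$ over $U$. Let $O$ be an independent Haar element of the product of the orthogonal groups of the $J$ eigenspaces. The set $U$ is invariant under $O$. So are the deterministic arguments of $\cR'$, which depend on $w$ only through $w\T w$ and $w\T\Sigma'w$. Hence $Ow^*$ is a minimizer for the data $(y_i,\phi_i,Og_i')_{i\le n}$, and these data have the same law as the original ones.

A coordinate of a uniform unit vector in $\R^l$ exceeds $t$ in absolute value with probability at most $2e^{-lt^2/2}$. Apply this in each eigenspace, and take a union bound over $\cA_p$ and over the columns of $w^*$. We get
\[
\PP\big(|Ow^*|_{\cA_p}>\varepsilon_n\big)\le J\exp\Big(h_n-\frac{cn\varepsilon_n^2}{2J^2R^2}\Big)\longrightarrow0 .
\]
Therefore $\min_T\cR'(p,\cdot)=\min_U\cR'(p,\cdot)$ with probability tending to one. The difference of these minima is bounded in $L^2$ by Lemma~\ref{lem:empirical}, so its mean tends to zero. With \eqref{eq:round}, this gives
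\[
\EE\min_{w\in T}\cR(p,w)\le\EE\min_{w\in U}\cR(p,w)+2C'\sqrt\eta+o(1)=\cV+2C'\sqrt\eta+o(1).
\]
Since $\eta$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bayes}}

Let $\cA=\cA_0$ be the set of Lemma~\ref{lem:clt}, with $y=0$. Since $\log|\cA|=o(n)$ and $\pi$ is diffuse, a union bound gives $\pi(|w|_\cA>t)\to0$ for each $t>0$. The same then holds for some sequence $t_n\to0$. Let $T$ be the set of $w$ with $\norm w\le R$ and $|w|_\cA\le t_n$. In the second case of the theorem, we also require $w\T\Sigma w\succeq cI$. Then $\pi(T)\to1$. By the chain rule, conditioning the prior on $T$ changes each mutual information by at most $\log2+\pi(T^c)\,n\log|\mathcal Y|=o(n)$. So we may assume $\pi(T)=1$.

For fixed $l$ and $a\in\mathcal Y$, we claim that
\begin{equation}\label{eq:replica}
\sup_{w_1,\ldots,w_l\in T}\Big|\EE\prod_{j\le l}P(a\mid w_j\T\phi)-\EE\prod_{j\le l}P(a\mid w_j\T g)\Big|\longrightarrow0 .
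\end{equation}
Indeed, by Lemma~\ref{lem:clt}, the vectors $(w_j\T\phi)_j$ and $(w_j\T g)_j$ converge along subsequences to a common Gaussian law. The product is bounded, and it is continuous almost surely under that law. In the second case this is because each $q$-dimensional marginal is nondegenerate.

Let $\omega(x)=-x\log x$. Approximating $\omega$ by polynomials on $[0,1]$, we deduce from \eqref{eq:replica} that
\begin{equation}\label{eq:entropy}
\EE\,\omega\Big(\int P(a\mid w\T\phi)\,\mu(dw)\Big)-\EE\,\omega\Big(\int P(a\mid w\T g)\,\mu(dw)\Big)\longrightarrow0,
\end{equation}
uniformly over probability measures $\mu$ on $T$.

For $z_i\in\{\phi_i,g_i\}$, the mutual information is $\mathrm{Ent}(Y\mid z)-\mathrm{Ent}(Y\mid w,z)$, where $\mathrm{Ent}$ denotes conditional Shannon entropy. Let $\mu_i$ be the posterior of $w$ given all the pairs $(Y_j,z_j)$ with $j\ne i$. It is supported on $T$ and independent of $z_i$. The chain rule gives
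\[
\mathrm{Ent}(Y\mid z)=\mathrm{Ent}\big((Y_j)_{j\ne i}\mid(z_j)_{j\ne i}\big)+\sum_{a\in\mathcal Y}\EE\,\omega\Big(\int P(a\mid w\T z_i)\,\mu_i(dw)\Big).
\]
By \eqref{eq:entropy}, changing $z_i$ from $\phi_i$ to $g_i$ alters this by $o(1)$, uniformly in $i$. The same holds for $\mathrm{Ent}(Y\mid w,z)$, by \eqref{eq:entropy} with point masses. Summing over $i$ completes the proof. \qed

\section{Kernels of Arbitrary Rank}\label{sec:kernel}

The feature space of a kernel method usually has dimension much larger than $n$. In this section we remove the condition $N=O(n)$ from the variational formula. We let $\phi$ take values in a separable Hilbert space of dimension $N\le\infty$, and we keep \eqref{eq:standing}.

\begin{theorem}\label{thm:kernel}
Under \eqref{eq:standing} and Assumptions~\ref{as:qf} and~\ref{as:bulk}, the conclusion \eqref{eq:main} holds with no restriction on $N$.
\end{theorem}

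A subspace $H$ again exists along subsequences. When $N/n\to\infty$, one takes a vague limit of the normalized counting measures on $(0,1]$ and adds $0$ to its support.

To apply the theorem to a positive semidefinite kernel $K$ with $\EE K(x,x)\le C_0$, take $\psi=\sqrt n\,K(x,\cdot)$ in \eqref{eq:normalize}. For $q=1$, the optimization is then over the functions $F$ in the reproducing kernel Hilbert space with
\[
n^{-1}\norm F_K^2+\EE F(x)^2\le R^2 .
\]
Let $x$ be uniform on the unit sphere of $\R^d$ and let $K(x,x')=\kappa(x\T x')$, with $\kappa$ differentiable at $1$. Then $\norm{\psi(x)-\psi(x')}^2=2n(\kappa(1)-\kappa(x\T x'))$, so $\Lambda^2=n\kappa'(1)$ for the geodesic distance. By \eqref{eq:poincare}, Assumption~\ref{as:qf} holds as soon as $\kappa(1)\le C_0$ and $\kappa'(1)=o(d)$, whatever the relation between $n$ and $d$. Likewise, it holds for the kernel $\exp(-\norm{x-x'}^2/2d)$ and any data distribution on $\R^d$ with $C_P=o(d)$.

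The proof rests on the fact that the small eigenvalues of $\Sigma$ matter only through their sum.

\begin{lemma}\label{lem:tail}
Fix $\theta\in(0,1)$ and $B\ge1$. Let $\psi$ and $\psi'$ be random vectors in Hilbert spaces of dimension at least $n+q$. Suppose that their second-moment operators have norm at most $\theta$ and trace at most $C_0n$. Suppose also that $\norm\psi^2/n-\tau_n$ and $\norm{\psi'}^2/n-\tau_n$ tend to zero in $L^1$, for some numbers $\tau_n$. Take $n$ i.i.d.\ copies of each vector, on one probability space. Then there is a random variable $\Delta$ with $\limsup_n\EE\Delta\le CB\theta^{1/8}$ and the following property. For every $v$ with $q$ columns and $\norm v\le R$, there is $v'$ such that
\[
(v')\T v'=v\T v\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\min\big\{\norm{v\T\psi_i-(v')\T\psi_i'},2B\big\}\le\Delta .
\]
\end{lemma}

\begin{proof}
Let $E$ be the matrix with entries $\psi_i\T\psi_j/n$ for $i\ne j$ and zeros on the diagonal, and define $E'$ likewise. Write $\norm E_{\infty\to1}=\max_{\sigma,\sigma'\in\{\pm1\}^n}\sigma\T E\sigma'$. By Lemma~\ref{lem:empirical}, $\EE\norm E_{\infty\to1}\le C\sqrt\theta\,n$, and the same holds for $E'$.

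Grothendieck's factorization theorem \cite{Pis} states that $E=D_1AD_2$, where $D_1,D_2$ are diagonal, $\tr D_1^2=\tr D_2^2=1$, and $\norm A_\op\le2\norm E_{\infty\to1}$. Put $\epsilon=\theta^{1/4}$. Discard the indices at which $D_1^2$ or $D_2^2$ exceeds $1/(\epsilon n)$, and do the same for $E'$. This removes at most $4\epsilon n$ indices. Discard also the indices at which $\norm{\psi_i}^2/n$ or $\norm{\psi_i'}^2/n$ differs from $\tau_n$ by more than $\epsilon$. Their number $n_0$ satisfies $\EE n_0=o(n)$. On the remaining set $I$, the Gram matrices $\Gamma=(\psi_i\T\psi_j/n)_{i,j\in I}$ and $\Gamma'$ satisfy
\[
\norm{\Gamma-\Gamma'}_\op\le X\coloneqq2\epsilon+\frac{2(\norm E_{\infty\to1}+\norm{E'}_{\infty\to1})}{\epsilon n},\qquad\EE X\le C\theta^{1/4}.
\]

By the polar decomposition, $[\psi_i]_{i\in I}=\sqrt n\,V\Gamma^{1/2}$ and $[\psi_i']_{i\in I}=\sqrt n\,V'(\Gamma')^{1/2}$, with isometries $V,V'$ defined on $\R^I$. Let $v'=V'V\T v+v''$. Here the columns of $v''$ are orthogonal to the range of $V'$ and have the same Gram matrix as those of $v-VV\T v$. This is possible because the dimension is at least $n+q$. Then $(v')\T v'=v\T v$, and
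\[
\frac1n\sum_{i\in I}\norm{v\T\psi_i-(v')\T\psi_i'}\le R\,\norm{\Gamma^{1/2}-(\Gamma')^{1/2}}_\op\le R\sqrt X .
\]
So we can take $\Delta=R\sqrt X+2B(4\epsilon+n_0/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
By \eqref{eq:trunc}, we may assume $\norm f\le B$. It suffices to argue along subsequences. In view of Theorem~\ref{thm:main}, we may therefore assume $N/n\to\infty$. We may also assume that $1/n$ times the eigenvalue counting measure of $\Sigma|_H$ converges vaguely on $(0,1]$ to a measure $\nu$. By Assumption~\ref{as:bulk}, every positive limit point of eigenvalues of $\Sigma|_H$ lies in $\supp\nu$.

Choose $\theta\in(0,1)$ that is not the left endpoint of a gap of $\supp\nu$. Only countably many values are excluded. Let $H_1$ be the span of the eigenvectors of $\Sigma$ with eigenvalues above $\theta$, so that $\dim H_1\le C_0n/\theta$. Write $\phi=(\phi^{(1)},\phi^{(2)})$ according to $H_1\oplus H_1^\perp$, and put $\tau_n=\EE\norm{\phi^{(2)}}^2/n$. Define new features
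\[
\widetilde\phi=(\phi^{(1)},\gamma),\qquad\gamma\sim\mathcal N\Big(0,\frac{\tau_nn}{N_2}I_{N_2}\Big),\qquad N_2=\lceil2C_0n/\theta\rceil,
\]
with $\gamma$ independent of $(y,\phi)$. They have dimension $O(n)$ and satisfy \eqref{eq:standing}. They also satisfy Assumption~\ref{as:qf}, because the cross terms $\gamma\T M\phi^{(1)}$ have $L^2$ norm $O(\sqrt n)$.

Next we check Assumption~\ref{as:bulk} for $\widetilde H=(H\cap H_1)\oplus\R^{N_2}$. Suppose that eigenvalues of $\Sigma|_{H\cap H_1}$ converge to $\lambda$ along a subsequence. Then $\lambda\in\supp\nu\cap[\theta,1]$. By the choice of $\theta$, the set $(\lambda-\eta/2,\lambda+\eta/2)\cap(\theta,1]$ has positive $\nu$-measure for each $\eta>0$. So it contains at least $cn$ eigenvalues of $\Sigma|_{H\cap H_1}$ for large $n$. By compactness, this gives the assumption. Theorem~\ref{thm:main} thus applies to $\widetilde\phi$ and $\widetilde H$. Denote the corresponding quantities by $\widetilde\cR$ and $\widetilde\cV$.

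In both models, the second block of features has second-moment operator at most $\theta I$. The second block of a parameter therefore contributes only $O(\sqrt\theta)$ to the first and third components of $s$. Apply Lemma~\ref{lem:tail} to $\phi^{(2)}$ and $\gamma$, in both directions. This gives
\[
\limsup_n\EE\Big|\inf_{\norm u\le R}\cR(u,0)-\inf_{\norm u\le R}\widetilde\cR(u,0)\Big|\le CB\theta^{1/8}.
\]

To compare $\cV$ and $\widetilde\cV$, match each deterministic $p$ in one model with a parameter in the other that has the same first block and the same Gram matrix. Since these parameters are deterministic, their second blocks change $L(p,w)$ by $O(\sqrt\theta)$ in mean, uniformly in $w$. Then apply Lemma~\ref{lem:tail} to the second blocks of the Gaussian features. These are the projection of $g$ onto $H\cap H_1^\perp$ and a copy of $\gamma$. Their squared norms are $n\tau_n+o(n)$ in $L^1$, because $H$ has codimension $o(n)$. We obtain $\limsup_n|\cV-\widetilde\cV|\le CB\theta^{1/8}$. Letting $\theta\to0$ finishes the proof.
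\end{proof}

\section{Summary and Discussions}\label{sec:summary}

For i.i.d.\ features of dimension $O(n)$ with a bounded second-moment matrix, equivalence for the spectra of all bounded linear images already confines the non-Gaussian behavior to a set of entropy $o(n)$. For Lipschitz losses and bounded predictors, this gives the variational formula \eqref{eq:main}, whose only non-Gaussian ingredient is one deterministic predictor. Proving such an equivalence principle for a new feature map is thereby reduced to a bound on quadratic forms, which often follows from a Poincar\'e inequality.

Several questions remain. The entropy bound in Theorem~\ref{thm:structure} improves only logarithmically with $\delta_n$, and we have not sought rates in the other theorems. The sets in Theorem~\ref{thm:general} are not explicit, and it would be useful to eliminate them for separable penalties, as Theorem~\ref{thm:main} does for norm penalties. Our results concern optimal values and mutual information, and do not describe the trajectories of training algorithms. Finally, we have kept the number of outputs $q$ fixed. Treating wide trained layers would require $q$ to grow with $n$.

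\appendix

\section{Uniform Bounds for Empirical Averages}\label{app:empirical}

Let $\mathcal S_\epsilon$ be the set of $\sigma\in\{0,\pm1\}^n$ with at most $\epsilon n$ nonzero entries. For i.i.d.\ vectors $\phi_i$ in a separable Hilbert space, define
\[
D(\epsilon)=\frac1n\max_{\sigma\in\mathcal S_\epsilon}\norm{\Phi\sigma},\qquad Q(\epsilon)=\frac1{n^2}\max_{\sigma,\sigma'\in\mathcal S_\epsilon}\sum_{i\ne j}\sigma_i\sigma_j'\,\phi_i\T\phi_j .
\]
By duality, $D(1)=\sup_{\norm v\le1}\frac1n\sum_i|v\T\phi_i|$.

\begin{lemma}\label{lem:empirical}
Suppose that $\Sigma\preceq\theta I$ with $\theta\le1$, and that $\tr\Sigma\le C_0n$. Put $\delta'=\EE\big|\norm\phi^2-\tr\Sigma\big|/n$, which is at most $2C_0$. For $\epsilon\in(0,1]$ and $B>0$,
\[
\EE Q(\epsilon)\le C\sqrt{\epsilon\theta},\qquad\EE D(\epsilon)^2\le C\sqrt\epsilon+\delta',
\]
and
\begin{equation}\label{eq:ui}
\EE\sup_{\norm v\le1}\frac1n\sum_{i=1}^n\big(|v\T\phi_i|-B\big)_+\le C\epsilon^{1/4}+\sqrt{\delta'}+\frac C{\epsilon B}.
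\end{equation}
\end{lemma}

\begin{proof}
A sum over $i\ne j$ is four times the average, over all subsets $I\subset\{1,\ldots,n\}$, of the sum over $i\in I$ and $j\notin I$. Hence
\[
n^2\,\EE Q(\epsilon)\le4\,\EE\max_{\sigma,\sigma'\in\mathcal S_\epsilon}(\Phi\sigma)\T\Phi'\sigma',
\]
where $\Phi'$ is an independent copy of $\Phi$. Condition on $\Phi$, and let $v$ range over $\Phi\mathcal S_\epsilon$. For any $t>0$,
\[
\max_{\sigma'\in\mathcal S_\epsilon}v\T\Phi'\sigma'\le\epsilon nt+\sum_j\big(|v\T\phi_j'|-t\big)_+ .
\]
Each summand has conditional mean at most $\theta n^2D(\epsilon)^2/t$. The function $x\mapsto(|x|-t)_+$ is $1$-Lipschitz. By symmetrization and the Rademacher contraction inequality \cite{BLM}, the expected maximum over $v$ of the centered sum is at most $2\,\EE\max_vv\T\zeta$. Here $\zeta=\sum_j\pm\phi_j'$, with independent uniform signs. We have
\[
\max_vv\T\zeta\le\sqrt{\epsilon n}\,\norm{\Phi\T\zeta},\qquad\EE\norm{\Phi\T\zeta}^2=n^2\tr\Sigma^2\le\theta C_0n^3 .
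\]
Optimizing over $t$ and then averaging over $\Phi$ gives
\begin{equation}\label{eq:QD}
\EE Q(\epsilon)\le8\sqrt{\epsilon\theta}\,\big(\EE D(\epsilon)+\sqrt{C_0}\big).
\end{equation}
Separating the diagonal terms of $\norm{\Phi\sigma}^2$ gives $\EE D(\epsilon)^2\le\EE Q(\epsilon)+\epsilon C_0+\delta'$. With \eqref{eq:QD}, this implies first $\EE D(\epsilon)\le C$ and then the first two bounds.

For \eqref{eq:ui}, note that at most $nD(1)/B$ indices have $|v\T\phi_i|>B$. If $D(1)\le\epsilon B$, the supremum is therefore at most $D(\epsilon)$. Otherwise it is at most $D(1)\le D(1)^2/(\epsilon B)$.
\end{proof}

The bound on $D(1)$, applied to $\phi$ and $g$ column by column, gives \eqref{eq:lip}. For \eqref{eq:trunc}, use the inequality $(\sum_{j\le l}a_j-B)_+\le\sum_{j\le l}(a_j-B/l)_+$ with $l=2q+1$. It separates the label from the $2q$ linear forms. The label contributes at most $C/B$, and \eqref{eq:ui} handles the other terms.

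\section{Proof of Theorem~\ref{thm:tfae}}

Lemma~\ref{lem:clt} shows that (a) implies (c). For the other implications, fix a sequence $0\preceq M\preceq I$, and write $X=\phi\T M\phi/n$ and $\bar X=\EE X\le C_0$. Splitting a symmetric matrix into its positive and negative parts shows that (a) holds if $\EE|X-\bar X|\to0$ for all such sequences. Note that $\EE|X-\bar X|=2\,\EE(\bar X-X)_+$ and that $(\bar X-X)_+\le C_0$.

\emph{(c) implies (a).} Let $w=M^{1/2}\gamma/\sqrt n$, with $\gamma$ an independent standard Gaussian vector. Since $N=O(n)$, the norm of $w$ is below a fixed constant with probability tending to one. Also $|w|_\cA\to0$ and $w\T\Sigma w-\bar X\to0$ in probability. Apply (c) conditionally on $w$ and then average over $w$. For each fixed $t$, we get
\[
\EE e^{-t^2X/2}=\EE e^{\ii tw\T\phi}=e^{-t^2\bar X/2}+o(1).
\]
The cases $t=1$ and $t=\sqrt2$ give $\EE(e^{-X/2}-e^{-\bar X/2})^2\to0$. So $X-\bar X\to0$ in probability, and hence $\EE(\bar X-X)_+\to0$.

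\emph{(a) is equivalent to (b).} For $t>0$, let
\[
\Delta(t)=\frac1n\EE\log\det\Big(I+\frac tnG\T MG\Big)-\frac1n\EE\log\det\Big(I+\frac tn\Phi\T M\Phi\Big).
\]
The two expected spectral distributions have first moments at most $C_0$. So they are tight, and $\log(1+t\lambda)$ is uniformly integrable under them. The function $t\mapsto\int\log(1+t\lambda)\,\mu(d\lambda)$ determines a probability measure $\mu$ on $[0,\infty)$ with finite mean, since its derivative gives the Stieltjes transform. Thus (b) holds for $M$ if and only if $\Delta(t)\to0$ for all $t>0$.

Replace the columns one at a time. Let
\[
R_i=\Big(I+\frac tnM^{1/2}\Big[\sum_{j<i}\phi_j\phi_j\T+\sum_{j>i}g_jg_j\T\Big]M^{1/2}\Big)^{-1},\qquad M_i=M^{1/2}R_iM^{1/2}\preceq M .
\]
With $\phi$ independent of $M_i$, put $X_i=\phi\T M_i\phi/n$ and $\bar X_i=\tr(\Sigma M_i)/n=\EE[X_i\mid M_i]$. The rank-one determinant formula and the concentration of $g\T M_ig/n$ give
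\[
\Delta(t)=\frac1n\sum_{i=1}^n\EE\big[\log(1+t\bar X_i)-\log(1+tX_i)\big]+o(1).
\]
Hence $|\Delta(t)|\le t\delta_n+o(1)$, and (a) implies (b).

Conversely, assume (b). The function $x\mapsto\log(1+tx)$ is concave on $[0,\infty)$ and strongly concave on $[0,C_0]$. So the $i$th summand is at least $c_t\,\EE(\bar X_i-X_i)_+^2$ for some $c_t>0$. It follows that $\frac1n\sum_i\EE|X_i-\bar X_i|\to0$. Moreover,
\[
\EE|X-X_i|=\EE|\bar X-\bar X_i|\le\frac1n\EE\tr(I-R_i)\le tC_0 .
\]
Therefore $\limsup_n\EE|X-\bar X|\le2tC_0$. Letting $t\to0$ gives (a). \qed

\end{document}
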